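# One separation for relaxed quasiconvex problems: corrected necessary optimality conditions with short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khanh, Quyen and Yao gave necessary optimality conditions, in terms of star and adjusted subdifferentials, for problems whose sublevel sets are convex only at the solution. We prove a corrected form of their multiplier rule with one supporting hyperplane, using neither tangent cones nor a sum rule for normal cones. As in their work, the solution is not an unconstrained local minimizer, the space is finite dimensional or the objective's strict sublevel set has an interior point, and a Slater or Attouch–Brézis condition holds. Examples show that two corrections are needed. One configuration, formed by two complementary subspaces, must be excluded, and the Slater point must be interior to all but one of the active constraint sets. With the second correction, that configuration is the only exception. It is also the only exception to their theorem for a convex set constraint.

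*Key words:* Multiplier rule; Convex sublevel sets; Supporting hyperplane; Star subdifferentials; Adjusted subdifferential

## 1 Introduction

A function is quasiconvex when all its sublevel sets are convex. Optimality conditions for such functions are naturally written with normal cones to these sets, such as the star subdifferentials [3, 12] and the adjusted subdifferential [2]. Linh and Penot [9] obtained a multiplier rule for Plastria and Gutiérrez functions. Khanh, Quyen and Yao [7] worked with normal cones and required convexity of the sublevel sets only at the solution. Their principal results are a necessary condition for a convex set constraint [7, Theorem 3.1] and the multiplier rule deduced from it [7, Theorem 4.1]. Minimax problems were treated in the same setting in [5]. For recent work on normal cones to sets defined by quasiconvex inequalities, see [4, 8].

The proof of the multiplier rule in [7] has three stages. The strict sublevel set is separated from the feasible set, the inactive constraints are removed by comparing tangent cones, and the resulting normal is split by the Moreau–Rockafellar or the Attouch–Brézis theorem. The last stage carries most of the difficulty. The proof in [1] rests on convex duality and the Banach–Dieudonné–Krein–Šmulian theorem. The simplest proof of the splitting that we know is that of Mordukhovich and Nam [10, Theorem 3.1]. It treats two sets, under a bounded interiority condition, by a further separation in $X\times\mathbb R$.

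Our purpose is to replace the three stages by one. We support the set
$$\{(a_i-s)_i:\ a_i\text{ satisfies the }i\text{th active constraint},\ s=\bar x\text{ or }f(s)<f(\bar x)\}$$
at the origin, and the components of the supporting functional are the required normals. Only the supporting hyperplane theorem and, in the Attouch–Brézis case, Baire's theorem are quoted. The sum rule becomes a consequence (Remark 4.3). For a set constraint the proof in [7] is already a single separation, so the gain there is smaller: its three cases merge, and a lower semicontinuity assumption disappears.

The ingredients are known. Separation in a product space is a standard device in the theory of Dubovitskii and Milyutin [6]. Supporting a difference of sets is the method of [10, Theorem 2.2], and our condition (7) is a product form of the condition in [10, Theorem 3.1]. We verify it by Banach's open mapping iteration, whose convex version is the Robinson–Ursescu theorem [13, 14]. Lemma 2.1(i) is a fact about transversal cones from Sussmann's approach to the maximum principle; see [11, Proposition 1.1]. Our contribution is their combination into a direct proof, and the exact range of validity that this proof reveals.

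The two theorems of [7] are false as literally stated (Examples 3.3 and 4.2). Under the hypotheses of [7, Theorem 3.1], and under those of [7, Theorem 4.1] with the Attouch–Brézis condition, we prove the conclusion in every instance in which it is true. With the Slater condition we do the same after adding an interiority property, which the proof in [7] uses but its hypotheses do not imply. Our numbering and comments refer to the manuscript version of [7].

Section 2 fixes the notation and describes the exceptional configuration. Sections 3 and 4 treat the set-constrained problem and the mathematical programming problem, respectively.

## 2 Preliminaries

Let $X$ be a real normed space with dual $X^*$. For $A\subseteq X$ and $x\in X$, put $\operatorname{cone}A=\mathbb R_+A$ and
$$N(A,x)=\{u\in X^*:\langle u,a-x\rangle\le0\ \text{ for all }a\in A\}.$$
We use this formula also when $x\notin A$, as the proofs and examples of [7] do. If $A$ is convex and contains $0$, then $tA\subseteq A$ for $0\le t\le1$. Hence taking cones commutes with finite intersections of such sets.

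Let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$. Its sublevel sets and star subdifferentials there are
$$L_f(\bar x)=\{x:f(x)\le f(\bar x)\},\qquad L_f^<(\bar x)=\{x:f(x)<f(\bar x)\},$$
$$\partial^\nu f(\bar x)=N(L_f(\bar x),\bar x),\qquad \partial^\circledast f(\bar x)=N(L_f^<(\bar x),\bar x).$$
When $L_f^<(\bar x)\neq\emptyset$, the adjusted subdifferential [2] is $\partial^af(\bar x)=N(L_f^a(\bar x),\bar x)$, where
$$L_f^a(\bar x)=\{x\in L_f(\bar x):\operatorname{dist}(x,L_f^<(\bar x))\le\operatorname{dist}(\bar x,L_f^<(\bar x))\}.$$
If $\bar x$ is not a local minimizer of $f$, the last distance is zero. Then $L_f^a(\bar x)$ lies between $L_f^<(\bar x)$ and its closure, so
$$\partial^af(\bar x)=\partial^\circledast f(\bar x)=N\big(L_f^<(\bar x)\cup\{\bar x\},\bar x\big).\tag{1}$$

We quote two classical theorems.

*Supporting hyperplane theorem.* Let $K$ be a convex subset of a normed space $Y$ with $0\in K\setminus\operatorname{int}K$. If $\dim Y<\infty$ or $\operatorname{int}K\ne\emptyset$, then some nonzero element of $Y^*$ is nonpositive on $K$.

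*Baire's theorem.* If countably many closed sets cover a Banach space, then one of them has an interior point.

We call two convex sets $S,C$ with $S\cap C=\{\bar x\}$ *complementary* if $\operatorname{cone}(S-\bar x)$ and $\operatorname{cone}(C-\bar x)$ are linear subspaces with sum $X$.

**Lemma 2.1** *Let $S,C\subseteq X$ be convex with $S\cap C=\{0\}$.*

(i) *If $\operatorname{cone}C-\operatorname{cone}S=X$, then $S$ and $C$ are complementary.*

(ii) *If $S$ and $C$ are complementary, then $N(S,0)\cap(-N(C,0))=\{0\}$.*

**Proof.** (i) The convex cones $P=\operatorname{cone}S$ and $Q=\operatorname{cone}C$ meet only at $0$. Write $p\in P$ as $q-p'$ with $q\in Q$ and $p'\in P$. Then $p+p'=q\in P\cap Q$, so $-p=p'\in P$. Thus $P$ is a subspace, and by symmetry so is $Q$.

(ii) A functional in the intersection has constant sign on each of the two subspaces, so it vanishes on both. □

## 3 Optimality conditions under a set constraint

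For a convex set $C\subseteq X$, we study the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in C.\tag{2}$$

**Theorem 3.1** *Let $\bar x$ solve (2) without being a local minimizer of $f$ on $X$, and let $S=L_f^<(\bar x)\cup\{\bar x\}$ be convex. Suppose that $\operatorname{int}S\ne\emptyset$, or $\operatorname{int}C\ne\emptyset$, or $\dim X<\infty$. Then*
$$\partial^\circledast f(\bar x)\cap(-N(C,\bar x))\ne\{0\}\tag{3}$$
*if and only if $S$ and $C$ are not complementary. The same holds with $\partial^af(\bar x)$ in place of $\partial^\circledast f(\bar x)$.*

**Proof.** Translate $\bar x$ to $0$. Optimality gives $S\cap C=\{0\}$, and by (1) both subdifferentials equal $N(S,0)$. If the sets are complementary, (3) fails by Lemma 2.1(ii).

Otherwise $0\notin\operatorname{int}(S-C)$ by Lemma 2.1(i). Since $S-C$ has an interior point or $\dim X<\infty$, some nonzero $u\in X^*$ is nonpositive on $S-C$. This set contains $S$ and $-C$, which gives (3). □

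If $f$ is upper semicontinuous (u.s.c.) at a point of $L_f^<(\bar x)$, that point is interior to $S$. So all the cases of [7, Theorem 3.1] are covered. The exception is easy to rule out.

**Corollary 3.2** *In Theorem 3.1, the sets $S$ and $C$ are not complementary, and hence (3) holds, in each of the following cases:*

(i) *$L_f^<(\bar x)$ is convex, as it is when $f$ is quasiconvex;*

(ii) *$\operatorname{int}C\ne\emptyset$;*

(iii) *$\operatorname{int}S\ne\emptyset$ and $C\ne\{\bar x\}$.*

**Proof.** Let $\bar x=0$ and suppose the sets are complementary. Then $\operatorname{cone}S$ is a nonzero subspace, so $L_f^<(0)$ contains points $s$ and $-ts$ with $t>0$. It does not contain $0$, so (i) fails. If one of $S,C$ has an interior point, its cone is $X$ and the other set is $\{0\}$. So (ii) and (iii) fail. □

The exception does occur under the hypotheses of [7, Theorem 3.1].

**Example 3.3** Let $X=\mathbb R^2$, $\bar x=0$, $C=\{0\}\times\mathbb R$ and
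$$f(x_1,x_2)=\begin{cases}-|x_1|,&x_2=0,\\0,&x_2\ne0.\end{cases}$$
Then $\bar x$ solves (2) and is not a local minimizer on $X$, and $S=\mathbb R\times\{0\}$ is convex. But $\partial^\circledast f(0)=\{0\}\times\mathbb R$ and $N(C,0)=\mathbb R\times\{0\}$, so (3) fails. It also fails for the continuous function $f(x)=-|x|$ on $\mathbb R$ with $C=\{0\}$.

## 4 Optimality conditions under inequality constraints

Given $g_1,\dots,g_n:X\to\mathbb R\cup\{+\infty\}$, we turn to the problem
$$\text{minimize } f(x)\quad\text{subject to } g_1(x)\le0,\dots,g_n(x)\le0.\tag{4}$$
Put $A_i=\{x:g_i(x)\le0\}$, $C=\bigcap_{i=1}^nA_i$ and $I=\{i:g_i(\bar x)=0\}$. For $i\in I$ we have $\partial^\nu g_i(\bar x)=N(A_i,\bar x)$. Give $Y=X^I$ the maximum norm, put $A=\prod_{i\in I}A_i$, and let $\delta:X\to Y$ be the diagonal map $\delta x=(x)_{i\in I}$.

**Theorem 4.1** *Let $\bar x$ solve (4) without being a local minimizer of $f$ on $X$. Suppose that*

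(i) *$S=L_f^<(\bar x)\cup\{\bar x\}$ and $A_1,\dots,A_n$ are convex;*

(ii) *$g_i$ is u.s.c. at $\bar x$ for $i\notin I$;*

(iii) *one of the following holds:*

- (a) *there are $k\in I$ and $z\in A_k$ with $z\in\operatorname{int}A_i$ for all $i\in I\setminus\{k\}$ (Slater);*
- (b) *$X$ is complete, $A_i$ is closed for $i\in I$, and $\operatorname{cone}(\delta X-A)=Y$ (Attouch–Brézis);*

(iv) *$\dim X<\infty$ or $\operatorname{int}S\ne\emptyset$.*

*Then*
$$\partial^\circledast f(\bar x)\cap\Big(-\sum_{i\in I}\partial^\nu g_i(\bar x)\Big)\ne\{0\}\tag{5}$$
*if and only if $S$ and $C$ are not complementary. The same holds with $\partial^af(\bar x)$ in place of $\partial^\circledast f(\bar x)$.*

**Proof.** Translate $\bar x$ to $0$. Again $S\cap C=\{0\}$, and both subdifferentials of $f$ equal $N(S,0)$. The sum in (5) lies in $N(C,0)$, so Lemma 2.1(ii) gives the "only if" part. Assume from now on that $S$ and $C$ are not complementary.

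By (ii), each $A_i$ with $i\notin I$ is a neighbourhood of $0$. Hence $I\ne\emptyset$, since $0$ is not a local minimizer, and
$$\operatorname{cone}C=\bigcap_{i\in I}\operatorname{cone}A_i.\tag{6}$$

*Step 1: regularity.* We show that, for some closed ball $B\subseteq X$ centred at $0$,
$$M:=A-\delta B\ \text{ is a neighbourhood of }0\text{ in }Y.\tag{7}$$

In case (a), let $B$ have radius $\|z\|+1$. For all small $y\in Y$, the point $x=z-y_k$ satisfies $x\in B$ and $y+\delta x\in A$. Thus $y\in M$.

In case (b), let $B$ be the unit ball. Every $y\in Y$ has the form $\lambda(a-\delta x)$ with $\lambda\ge0$, $a\in A$ and $x\in X$, so $ty\in M$ for all small $t>0$. The positive integer multiples of $\operatorname{cl}M\cap(-\operatorname{cl}M)$ therefore cover $Y$. By Baire's theorem this symmetric convex set contains $2V$ for some ball $V$ centred at $0$. In particular, $2V\subseteq M+V$.

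Given $v_0\in V$, choose successively $a_m\in A$, $b_m\in B$ and $v_m\in V$ with $2v_{m-1}=a_m-\delta b_m+v_m$. Then
$$v_0+\delta\Big(\sum_{m=1}^p2^{-m}b_m\Big)-2^{-p}v_p=\sum_{m=1}^p2^{-m}a_m\in A.$$
Since $X$ is complete, $\sum_{m\ge1}2^{-m}b_m$ converges to some $b\in B$. Since $A$ is closed, $v_0+\delta b\in A$. Thus $V\subseteq M$.

*Step 2: separation.* Consider the convex set $K=A-\delta S$, which contains $0$. If $\operatorname{int}S\neq\emptyset$, choose $s$ and $t\in(0,1]$ with $s+tB\subseteq S$. Then $K\supseteq tM-\delta s$, so $\operatorname{int}K\ne\emptyset$. Otherwise $\dim Y<\infty$ by (iv).

Suppose $0\in\operatorname{int}K$. For every $x\in X$ there are then $t>0$ and $s\in S$ with $\delta(tx+s)\in A$, whence $tx+s\in\operatorname{cone}C$ by (6). So $X=\operatorname{cone}C-\operatorname{cone}S$, which Lemma 2.1(i) excludes.

The supporting hyperplane theorem now gives a nonzero $\ell=(u_i)_{i\in I}\in Y^*$ with
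$$\sum_{i\in I}\langle u_i,a_i-s\rangle\le0\qquad\text{for all }a_i\in A_i,\ s\in S.$$
Setting all variables but one equal to $0$ gives
$$u_i\in N(A_i,0)\quad(i\in I),\qquad u:=-\sum_{i\in I}u_i\in N(S,0).$$
If $u=0$, then $\ell$ vanishes on $\delta X$. It is then nonpositive on $M$, so $\ell=0$ by (7). Hence $u\ne0$, which proves (5). □

In particular, under these hypotheses (5) holds in each case of Corollary 3.2. In infinite dimensions it can fail only when the feasible set is a single point. The remaining assertions of [7, Theorem 4.1] are
$$0\in\partial^\circledast f(\bar x)+\sum_{j=1}^n\lambda_j\partial^\nu g_j(\bar x),\qquad\lambda_jg_j(\bar x)=0\quad(j=1,\dots,n),$$
with $\lambda_j\ge0$ not all zero. They follow on taking $\lambda_j=1$ for $j\in I$ and $\lambda_j=0$ otherwise.

The Slater condition in [7] asks for $z\in A_k$ with $g_i(z)<0$ for $i\in I\setminus\{k\}$. It implies (a) when these $g_i$ are u.s.c. at $z$. In [7] they are assumed u.s.c. only at $\bar x$, and (a) is then asserted in the proof. The second part of the next example shows that semicontinuity at $\bar x$ is not enough, even for a linear objective.

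**Example 4.2** (i) Describe the set $C\subseteq\mathbb R^2$ of Example 3.3 by $g_1(x)=|x_1|\le0$. All hypotheses of [7, Theorem 4.1] hold, including both regularity conditions, but (5) fails.

(ii) In $\mathbb R^2$, let $\bar x=0$, $f(x)=x_1$ and $R=\mathbb R_+\times\{0\}$. Take the convex sets
$$A_1=\{x:x_2>0\}\cup R,\qquad A_2=\{x:x_2<0\}\cup R,$$
and put $g_i(x)=-\|x\|$ on $A_i$ and $g_i(x)=\|x\|$ elsewhere. Both functions are continuous at $0$ and negative at $z=(1,0)$. The feasible set is $R$, so $0$ is a solution. All hypotheses of [7, Theorem 4.1] hold with its Slater condition, and $S$ and $C$ are not complementary. Yet
$$\partial^\circledast f(0)=R,\qquad\partial^\nu g_1(0)+\partial^\nu g_2(0)=\{0\}\times\mathbb R,$$
so (5) fails.

**Remark 4.3** The sum rule quoted in [7] follows from Theorem 4.1. Let the $A_i$ be convex, let $\bar x\in C$, and assume (ii) and (iii). For a nonzero $v\in N(C,\bar x)$, apply the theorem to $f=-v$, whose strict sublevel set is an open half-space. Since $\partial^\circledast f(\bar x)=-\mathbb R_+v$, relation (5) says that $v\in\sum_{i\in I}N(A_i,\bar x)$.

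**Remark 4.4** The same proofs apply to a strict solution $\bar x$, that is, one with $L_f(\bar x)\cap C=\{\bar x\}$. Suppose that $L_f(\bar x)$ is convex and that $\bar x$ is an extreme point of $C\ne\{\bar x\}$. Take $S=L_f(\bar x)$ and keep the other convexity, interiority, semicontinuity and regularity assumptions. The cone of $C-\bar x$ is not a subspace, so $S$ and $C$ are not complementary and, in problem (4), $I\ne\emptyset$. The assumption that $\bar x$ is not a local minimizer served only for (1) and for $I\neq\emptyset$, so it can be dropped. We obtain (3) and (5) with $\partial^\nu f(\bar x)$ in place of $\partial^\circledast f(\bar x)$. This gives [7, Theorem 3.6], and also [7, Theorem 4.5] provided $L_f(\bar x)$ is convex and the Slater condition is read as (a).
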